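# On the Sample Complexity of Learning for Networks of Spiking Neurons with Prescribed Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feedforward networks of spiking neurons with temporal coding, rectangular pulses, adjustable delays, and rational synaptic interactions. The known lower bounds on their pseudo-dimension concern specially built networks. We ask instead for the pseudo-dimension of a network whose wiring is given. Let $\Phi$ be the sum, over all synapses, of the logarithm of the number of paths from the synapse to the output. We show that every network with $W$ parameters, at most $k$ synaptic clusters per neuron, and interactions of degree at most $p$ has pseudo-dimension at most $3\Phi+O(W\log(Wkp))$.

The main result is a matching lower bound $\Omega(\Phi)-O(W\log W)$ on the VC dimension. It holds for each network with a reference input and fan-in at least three, each fully connected layered network of width at least three, and each network of depth $D$ with fan-in at least a constant times $D\log(2D)$. It assumes one synapse per connection, an observation time of at least $2D+2$, and interactions that allow one pulse to veto another, as summation, multiplication, and divisive normalization do. For these networks, path counts determine the sample complexity of classification up to a constant factor and an almost linear additive term.

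**Keywords:** spiking neurons, transmission delays, network architecture, VC dimension, pseudo-dimension, additive energy

## 1 Introduction

The number of examples that a neural network needs for learning is usually estimated from its size and its depth. For spiking neurons with adjustable delays, Maass and Schmitt [12] showed that a single neuron with $W$ parameters has VC dimension $\Omega(W\log W)$, and they constructed networks with VC dimension $\Omega(W^2)$. Schmitt [14] added nonlinear synaptic interactions to the model. For interactions of fixed degree he gave the upper bounds $O(WD\log(WD))$ at depth $D$ and $O(W^2)$ in general, and he asked how far such small and tight bounds extend.

These bounds are tight in the sense that some network of constant depth, and some network of unrestricted depth, attains them. For a given deep network they can leave a gap of almost a factor $W$. The situation for traditional networks is similar. Bartlett, Harvey, Liaw, and Mehrabian [4] bound the VC dimension of piecewise linear networks from above in terms of an average depth. Their lower bound, like that of [5], uses a circuit designed for bit extraction. Baldi and Vershynin [2] estimate the number of functions computed by layered threshold networks in terms of the layer sizes. Recent work on spiking networks with other pulse shapes bounds covering numbers [13] and numbers of causal regions [8, 15]. We know of no published result that determines the superlinear part of the VC dimension of a deep spiking network from its wiring.

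In this article we show that the relevant quantity is the number of paths. Let $n_v$ be the fan-in of neuron $v$, let $\pi(v)$ be the number of paths from $v$ to the output node, and put

$$\Phi=\sum_v n_v\log\pi(v).$$

We prove that

$$c\,\Phi-O(W\log W)\;\le\;\mathrm{VCdim}\;\le\;\mathrm{Pdim}\;\le\;3\Phi+O(W\log(Wkp)),\tag{1}$$

where $c>0$ is an absolute constant, $k$ bounds the number of clusters of a neuron, and $p$ bounds the degree of the interactions. The upper bound holds for all networks. The lower bound requires neurons that can implement a veto, an observation time of $2D+2$, and one of three conditions on the wiring (Corollary 7). Under the first condition, every neuron has fan-in at least three and receives a common reference spike, a device used in practice for temporal coding [6, 7]. The graph is otherwise arbitrary. The other two conditions cover fully connected layered networks and arbitrary networks of large fan-in, and they need no reference connections.

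The difficulty with the lower bound is that the bit extraction circuit can no longer be chosen. We replace it by three steps that work in any graph. First, the delays are set so that the time of an input spike selects one path to the output. For this we adapt the path numbering that Ball and Larus [3] used for program profiling. Second, the delays are perturbed at random. An inequality of Kane and Tao [10] shows that the resulting function is far from almost all of its translates. Third, an entropy argument adds up the contributions of all synapses, although the same synapses serve both to store information and to read it.

Section 2 defines the model, and Section 3 the dimensions and path counts. The upper bound is proved in Section 4 and the lower bound in Section 5. Sections 6 and 7 discuss the results and what remains open.

## 2 Networks of Spiking Neurons

We use the model of [14]. A network is a directed acyclic graph whose edges are called *synapses*. Two nodes are joined by at most one synapse. The sources are the *input nodes* and the other nodes are the *neurons*. One neuron is the *output node* $o$, and every node has a path to it. The *level* of a node is the length of a longest path from an input node to it. The *depth* $D$ is the level of $o$.

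Each synapse $e=(u,v)$ has a weight $w_e\in\mathbb R$ and a delay $d_e\ge0$, and each neuron has a threshold $\theta_v\in\mathbb R$. These are the $W$ parameters. The number of nodes is at most $W$, and the number of synapses is less than $W/2$.

If $u$ fires at time $\tau$, the pulse of $e$ is *running* during $[\tau+d_e,\tau+d_e+1)$. The synapse is *active* while its pulse is running, provided that $w_e\neq0$. A neuron $v$ has at most $k$ *synaptic clusters* $I_1,I_2,\dots$, which are sets of its synapses. If $A(t)$ is its set of active synapses at time $t$, its membrane potential is

$$P_v(t)=\sum_j f_{I_j\cap A(t)}.$$

Here the *synaptic interaction* $f_J$ is a fixed rational function of the weights of the synapses in $J$. Its denominator has no real zero, and the degrees of its numerator and denominator add up to at most $p$. We take $k,p\ge1$.

The network is observed during an interval $[0,t_1]$. A neuron fires once, at the first time in this interval at which $P_v(t)\ge\theta_v$, if there is such a time. The input of the network is the vector of real firing times of the input nodes. The output is the firing time of $o$, or $0$ if $o$ does not fire.

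A lower bound needs some assumption on the interactions, since they could all be zero. We use the veto operation familiar from dendritic computation [11]. A neuron *admits vetoes* if, for every one of its synapses $i$ and every set $B$ of its other synapses, the weights and the threshold can be chosen so that

$$P_v(t)\ge\theta_v\iff\text{the pulse of $i$ is running at time $t$ and no pulse of $B$ is.}\tag{2}$$

Linear neurons admit vetoes: take $w_i=1$, weight $-1$ on $B$, weight $0$ elsewhere, and $\theta_v=1$. The same weights with $\theta_v=1/2$ work for a single cluster of all synapses with the divisive interaction $f_J=\sum_J w_e/(1+\sum_J w_e^2)$. For the product $f_J=\prod_J w_e$, take $w_i=2$, weight $1/2$ on $B$, weight $0$ elsewhere, and $\theta_v=2$.

## 3 VC Dimension, Pseudo-Dimension, and Paths

The *VC dimension* of a class of $\{0,1\}$-valued functions is the largest size of a set on which the class realizes every labeling. The *pseudo-dimension* of a class of real-valued functions $f$ is the VC dimension of the indicator functions of the sets $\{(x,y):f(x)\ge y\}$. For a network $\mathcal N$, the class consists of the functions obtained from all parameter settings. To define $\mathrm{VCdim}(\mathcal N)$ we compare the output with a constant, which we take to be $2D+1$. Thus $\mathrm{VCdim}(\mathcal N)\le\mathrm{Pdim}(\mathcal N)$.

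Logarithms are to base 2, and all constants in $O(\cdot)$ are absolute. As above, $n_v$ is the fan-in of $v$ and $\pi(v)$ is the number of paths from $v$ to $o$, with $\pi(o)=1$. The *path index* of $\mathcal N$ is

$$\Phi(\mathcal N)=\sum_{\text{neurons }v}n_v\log\pi(v)=\sum_{\text{synapses }(u,v)}\log\pi(v).$$

It can be computed in one backward pass through the graph, and it satisfies $\Phi\le W^2$ and $\Phi\le WD\log W$. The function $\pi$ does not increase along a synapse. Concatenating paths shows that

$$\text{there are at most }\pi(v)/\pi(u)\text{ paths from $v$ to $u$.}\tag{3}$$

## 4 Networks with Arbitrary Wiring

We begin with the upper bound, which needs no assumption on the graph.

**Theorem 1.** *Let $\mathcal N$ be a network with $W$ parameters, at most $k$ clusters per neuron, and interactions of degree at most $p$. For every $0<\varepsilon\le1$,*

$$\mathrm{Pdim}(\mathcal N)\le(2+\varepsilon)\,\Phi(\mathcal N)+O\!\left(\varepsilon^{-1}W\log(Wkp)\right).$$

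The bounds in [14] are stated without $k$. We retain it because a sum of $k$ rational functions of degree two can cross a given level $2k$ times, so [14, Lemma 2] cannot be used for arbitrarily long sums. For polynomial interactions, the proof below allows $k$ to be omitted.

The proof refines a partition of the parameter space step by step, as in [4, 5, 14]. Instead of proceeding by levels, it treats all neurons with similar values of $\pi$ at once. We need two standard counts.

**Lemma 2.** *(a) Any $n$ affine functions on $\mathbb R^d$ have at most $(2n+1)^d$ sign vectors in $\{-,0,+\}^n$.*

*(b) If $g_1,\dots,g_n$ are polynomials of degree at most $r\ge1$ in $d\le n$ variables, the conditions $g_i\ge0$ have at most $2(6nr/d)^d$ vectors of truth values.*

Part (a) follows from the recursion $N(n,d)\le N(n-1,d)+2N(n-1,d-1)$ for the largest number of sign vectors. Part (b) is a form of Warren's bound [1, Theorem 8.3], [5, Lemma 1].

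*Proof of Theorem 1.* Suppose that $m\ge W$ pairs, each consisting of an input vector and an output threshold, are shattered.

The potential of a neuron changes only when a pulse starts or ends. On a given input, therefore, the neuron is silent, or fires at time $0$, or fires at the start or the end of the pulse of a particular synapse. Its *trace* records which of these cases occurs on each of the $m$ inputs, with ties resolved by a fixed rule. The traces of a neuron and its ancestors express its firing times as affine functions of the delays. We count the possible collections of traces.

First fix which weights are zero. There are at most $2^W$ choices. For $j\ge0$, let

$$B_j=\{\text{neurons }v:\ m^{j^2}\le\pi(v)<m^{(j+1)^2}\},$$

and let $C_j$ be the number of synapses entering $B_j\cup B_{j+1}\cup\cdots$. We process these blocks in decreasing order of $j$. Assume that the traces in all earlier blocks are fixed.

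Consider one input and an endpoint of a pulse at a neuron of $B_j$. Follow the causes of this pulse backwards, until reaching a node outside $B_j$ or a neuron that fires at time $0$. This writes the endpoint as

$$\tau+\sum_{e\in Q}d_e+b.\tag{4}$$

Here $Q$ is a nonempty path whose nodes after the first lie in $B_j$, and $b\in\{0,\dots,|Q|\}$. The term $\tau$ is $0$ if the first node lies in $B_j$. Otherwise it is the already determined affine function giving the firing time of that node.

By (3), fewer than $m^{2j+1}$ such paths have a given first synapse and last node. Hence the expressions (4), together with the constants $0$ and $t_1$, number at most $W^3m^{2j+1}\le m^{2j+4}$ for each input. They involve only $C_j$ delays. By Lemma 2(a), their pairwise differences, taken for each of the $m$ inputs, have at most

$$m^{(4j+9)C_j}\tag{5}$$

sign vectors.

Fix one of these sign vectors and go through $B_j$ in topological order. When we reach $v$, the preceding traces identify each of its pulse endpoints with an expression (4). For each input, we therefore know the sequence of its active sets during $[0,t_1]$, which has at most $2n_v+1$ members. The trace of $v$ is determined by which of these sets reach the threshold. The denominators have constant sign, so after clearing them these are at most $2m(n_v+1)$ polynomial inequalities of degree at most $2kp$ in $n_v+1$ variables. By Lemma 2(b), the neuron has at most $2(24mkp)^{n_v+1}$ traces.

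Once all traces are fixed, comparison with the $m$ output thresholds gives at most $(2m+1)^W$ labelings. Thus all factors other than (5) contribute $O(W\log(mkp))$ to the logarithm of the number of labelings.

A synapse entering a neuron $v\in B_h$ is counted in $C_0,\dots,C_h$. Its contribution to the logarithm of the product of the factors (5) is

$$\sum_{j=0}^h(4j+9)\log m=(2h^2+11h+9)\log m\le(2+\varepsilon)\log\pi(v)+O(\varepsilon^{-1}\log m),$$

because $h^2\log m\le\log\pi(v)$. Since there are $2^m$ labelings,

$$m\le(2+\varepsilon)\Phi+O\!\left(\varepsilon^{-1}W\log(mkp)\right).$$

Taking $\varepsilon=1$ and using $\Phi\le W^2$ shows that $\log m=O(\log(Wkp))$. Substituting this proves the theorem. □

## 5 Networks with a Clock

A *clock* is a set $R$ of nodes such that every neuron in $R$ has a predecessor in $R$. A single input node is the simplest example. A *subnetwork* $\mathcal H$ is a nonempty union of paths from input nodes to $o$. It is *clocked* if there is a clock $R$, disjoint from $\mathcal H$, such that every neuron of $\mathcal H$ has a predecessor in $R$. We put

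$$\Psi(\mathcal H)=\sum_{\text{neurons }v\text{ of }\mathcal H}(n_v-1)\log\pi(v),$$

where fan-in and paths are counted inside $\mathcal H$.

**Theorem 3.** *Let $\mathcal N$ be a network with $W$ parameters and depth $D$ whose neurons admit vetoes, and let $t_1\ge2D+2$. For every clocked subnetwork $\mathcal H$,*

$$\mathrm{VCdim}(\mathcal N)\ge\tfrac15\Psi(\mathcal H)-O(W\log W).$$

*This holds with one fixed setting of the weights and thresholds, so that only the delays vary.*

We first construct a family of functions from the paths of $\mathcal H$ and show that the network computes them. We then show that a random member of the family is far from most of its translates, and finally we count labelings. Until the end of the proof, paths, successors, and $\pi$ refer to $\mathcal H$. Put $\eta=10^{-5}$. We may assume $W\ge5/\eta$, since the claim is trivial for bounded $W$.

Fix a topological order of $\mathcal H$ in which $\pi$ is nonincreasing. Define integers

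$$X_v=\lfloor\pi(v)/W^3\rfloor,\qquad S_o=1,\qquad S_u=\sum_{v\text{ successor of }u}(S_v+X_v)\quad(u\ne o).$$

By induction from the output, $\pi(v)\le S_v\le(1+W^{-3})^W\pi(v)$. In particular,

$$(1-1/W)\,S_v\le\pi(v)\le S_v.\tag{6}$$

Divide $[0,S_u)$ into consecutive *slots* $[a_e,a_e+S_v+X_v)$, one for each synapse $e=(u,v)$. The slots are arranged from left to right in the topological order of the successors $v$.

Give each synapse $e=(u,v)$ a *displacement* $\xi_e\in[0,X_v]$, and put $\ell_e=a_e+\xi_e$. Then $\ell_e+[0,S_v)$ lies in the slot of $e$. For a path $Q$ ending in $v$, write

$$\ell(Q)=\sum_{e\in Q}\ell_e,\qquad I(Q)=\ell(Q)+[0,S_v).$$

Among paths with the same first node, these intervals are nested as follows. If $Q$ is a prefix of $Q'$, then $I(Q')\subseteq I(Q)$. If neither is a prefix of the other, the intervals are disjoint.

Define $F_v:\mathbb R\to\{0,1\}$ by setting $F_v(y)=1$ if and only if $y-\ell(Q)\in[0,1/2)$ for some path $Q$ from $v$ to $o$. The nesting gives

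$$F_u(y)=F_v(y-\ell_e)\qquad\text{for $y$ in the slot of }e=(u,v).\tag{7}$$

To represent numbers by spikes, let $M=2\max_uS_u$ and $T_v=2\,\mathrm{level}(v)+1$, with levels taken in $\mathcal N$. A node $v$ has *value* $z_v$ if it fires at time $T_v+z_v/M$. Input nodes outside $\mathcal H$ always fire at time $1$.

**Lemma 4.** *There is a setting of the weights and thresholds such that, for every choice of displacements, suitable delays have the following effect. If an input node $i$ of $\mathcal H$ has value $y\in[0,S_i)$ and the other input nodes of $\mathcal H$ have value $-1$, then the output is at least $2D+1$ if and only if $F_i(y)=1$.*

*Proof.* Each neuron $v\in R$ uses rule (2) with $B=\emptyset$ and a synapse from some $u\in R$, with delay $T_v-T_u$. Then every $v\in R$ fires at time $T_v$.

Each neuron $v$ of $\mathcal H$ uses rule (2) with a synapse from some $r\in R$, vetoed by all its synapses in $\mathcal H$. Put $\kappa_v=S_v$ for $v\ne o$, and $\kappa_o=1/2$. The synapse from $r$ has delay $T_v-T_r-1+\kappa_v/M$. A synapse $e=(u,v)$ of $\mathcal H$ has delay $T_v-T_u-1-\ell_e/M$. These delays are positive, and all remaining parameters are irrelevant.

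Measured in values at $v$, the clock pulse occupies $[\kappa_v-M,\kappa_v)$, which lies within the observation interval. If $u$ fires, the vetoing pulse of $e=(u,v)$ occupies $[z_u-\ell_e-M,\;z_u-\ell_e)$. Call a node of $\mathcal H$ *live* if it fires with a nonnegative value. We make two observations.

1. If a neuron $v$ is live, then $z_v<\kappa_v$, and $z_v=z_u-\ell_e$ for some synapse $e=(u,v)$ with $u$ live. Indeed, the clock pulse starts at a negative value, so $v$ must fire at the end of a vetoing pulse. Moreover, $\ell_e\ge0$.

2. If one vetoing pulse ends at a value $z\in[0,\kappa_v)$ and all others end at negative values, then $z_v=z$. Indeed, this pulse covers all of the clock pulse before $z$, and no vetoing pulse is running at $z$.

By the first observation, every live node $v$ is the end of a path $Q$ from $i$ with $z_v=y-\ell(Q)\in[0,\kappa_v)$. In particular, if $o$ is live, then $F_i(y)=1$.

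Conversely, let $Q=(v_0,\dots,v_h)$ be a path from $i$ to $o$ with $y-\ell(Q)\in[0,1/2)$. Let $Q_j$ be its prefix ending in $v_j$. By the nesting, these prefixes are the only paths from $i$ whose intervals contain $y$. Hence no node outside $Q$ is live.

We show by induction that $v_j$ has value $y-\ell(Q_j)$. The pulse from $v_{j-1}$ ends at this value, which lies in $[0,\kappa_{v_j})$. Pulses from nodes that are not live end at negative values. It remains to consider a synapse $e=(v_t,v_j)$ with $t<j-1$. The value of $v_t$ lies in the slot of $(v_t,v_{t+1})$. This slot is to the left of the slot of $e$, because $v_{t+1}$ precedes $v_j$. So this pulse also ends at a negative value, and the second observation applies.

Thus $o$ is live exactly when $F_i(y)=1$. Since $T_o=2D+1$, the lemma follows. □

We now choose the displacements at random. Let $U$ be the set of neurons $v$ of $\mathcal H$ with $\pi(v)\ge W^3$. For every neuron of $\mathcal H$, designate one incoming synapse of $\mathcal H$ as its *tree synapse*. The other synapses of $\mathcal H$ entering $U$ are *free*. For a free synapse $e=(u,v)$ we let

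$$\xi_e=x_e+c_e,$$

where $x_e$ is uniform in $\{0,\dots,X_v-1\}$ and $c_e$ is uniform in $[0,1)$, all independently. The other displacements are zero.

The following result is the tool that allows us to treat all graphs alike.

**Lemma 5** (Kane and Tao [10, Theorem 7]). *For every $A\subseteq\{0,1\}^d$, the equation $b_1+b_2=b_3+b_4$ in $\mathbb Z^d$ has at most $|A|^{\log 6}$ solutions in $A^4$.*

For $v\in U$, call an integer $\delta$ with $|\delta|\le X_v$ *bad* if the set

$$\{y\in[0,S_v):F_v(y)\ne F_v(y+\delta)\}\tag{8}$$

has measure less than $(1/2-\eta)S_v$.

**Lemma 6.** *Let $v\in U$ and fix all the integers $x_e$. The expected number of bad integers, over the choice of the $c_e$, is $O(W^{20}S_v^{0.59})$.*

*Proof.* Write $S=S_v$ and $c=(c_e)$. Let $\chi$ be the function of period 1 that equals $1$ on $[0,1/2)$ and $0$ on $[1/2,1)$. We first show that, on most unit intervals, $F_v$ is a translate of $\chi$ by a sum of some of the $c_e$.

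If a neuron $w$ is not in $U$, all synapses entering $w$ or its descendants have displacement zero, and $S_w=\pi(w)$. By (7), $F_w=\chi$ on $[0,S_w)$. For $u\in U$, let $\beta_u$ be the sum of $\pi(w)$ over its successors $w\notin U$. Then $\beta_u\le W^4$. These successors come last in the order, so their slots form the interval $[S_u-\beta_u,S_u)$, and $F_u=\chi$ there.

Let $Q$ be a path inside $U$ from $v$ to some node $u$, possibly of length zero. Let $b_Q$ be the incidence vector of its free synapses. Then $\ell(Q)=\ell_0(Q)+\langle c,b_Q\rangle$, where the integer $\ell_0(Q)$ does not depend on $c$, and $0\le\langle c,b_Q\rangle\le W$. Put

$$J_Q=\mathbb Z\cap\big[\ell_0(Q)+S_u-\beta_u+W,\ \ell_0(Q)+S_u\big).$$

For $n\in J_Q$ and $t\in[0,1)$, the number $n+t-\ell(Q)$ lies in $[S_u-\beta_u,S_u)$. Hence (7) gives

$$F_v(n+t)=\chi\big(t-\langle c,b_Q\rangle\big).\tag{9}$$

The sets $J_Q$ do not depend on $c$. They are disjoint subsets of $[0,S)$, as the nesting for $c=0$ shows when applied to the paths that extend $Q$ by one synapse leaving $U$. Let $J$ be their union, and put $b(n)=b_Q$ for $n\in J_Q$.

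Every path from $v$ to $o$ leaves $U$ exactly once. So the numbers $\beta_u$, summed over all $Q$, add up to $\pi(v)$. By (3), there are at most $W\cdot\pi(v)/W^3$ paths $Q$. Since $|J_Q|\ge\beta_u-W$, we obtain from (6) that

$$|J|\ge(1-1/W)\,\pi(v)\ge(1-2/W)\,S.\tag{10}$$

A path $Q$ can be recovered from $b_Q$ and its last node: walk backwards, using the tree synapse whenever no free synapse of $Q$ enters the current node. Therefore the map $n\mapsto b(n)$ takes each value at most $W\cdot W^4=W^5$ times.

Next we express the measure of (8) as a correlation. Let $\Lambda(\alpha)=1-4\|\alpha\|$, where $\|\alpha\|$ is the distance from $\alpha$ to the nearest integer. The functions $\chi(t-\alpha)$ and $\chi(t-\alpha')$ differ on a subset of $[0,1)$ of measure $(1-\Lambda(\alpha-\alpha'))/2$. For $\delta\in\mathbb Z$ define

$$\rho(\delta)=\frac1S\sum_{n:\ n,\,n+\delta\in J}\Lambda\big(\langle c,\,b(n+\delta)-b(n)\rangle\big).$$

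If $|\delta|\le X_v\le S/W^3$, then by (10) the sum has at least $(1-5/W)S\ge(1-\eta)S$ terms. By (9), the set (8) has measure at least $(1-\eta-\rho(\delta))S/2$. So every bad $\delta$ has $\rho(\delta)>\eta$.

It remains to bound the second moment of $\rho$. Let $z,z'$ be vectors with entries in $\{-1,0,1\}$ and $z'\ne\pm z$. Either exactly one of them is zero, or they are linearly independent. In the latter case, $\langle c,z\rangle$ and $\langle c,z'\rangle$ are independent and uniform modulo 1. Since $\Lambda$ has mean zero, in both cases

$$\mathbb E\,\Lambda(\langle c,z\rangle)\Lambda(\langle c,z'\rangle)=0.$$

Let $r_\delta(z)$ be the number of $n$ with $n,n+\delta\in J$ and $b(n+\delta)-b(n)=z$. As $|\Lambda|\le1$,

$$\mathbb E\,\rho(\delta)^2\le\frac1{S^2}\sum_z r_\delta(z)\big(r_\delta(z)+r_\delta(-z)\big)\le\frac2{S^2}\sum_z r_\delta(z)^2.$$

The sum $\sum_\delta\sum_z r_\delta(z)^2$ is at most the number of quadruples in $J^4$ with $b(n_1)-b(n_2)=b(n_3)-b(n_4)$. By Lemma 5, applied to $A=b(J)$, this number is at most $(W^5)^4S^{\log6}$. Markov's inequality now bounds the expected number of bad integers by $2\eta^{-2}W^{20}S^{\log6-2}$. Finally, $\log6<2.59$. □

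The step from separated functions to the VC dimension, through a random sample and Sauer's lemma, goes back to Dudley [9]. We carry it out for all free synapses together.

*Proof of Theorem 3.* For each free synapse $e=(u,v)$, draw

$$m_e=\lfloor0.41\log\pi(v)\rfloor$$

independent uniform numbers $q\in[0,S_v)$. Let $Q_e$ be the path of tree synapses that leads from an input node $i$ to $u$. It has length zero if $u$ is an input node. For each number $q$, form the input in which $i$ has value $\ell(Q_e)+a_e+q$ and the other input nodes of $\mathcal H$ have value $-1$.

These inputs do not depend on the displacements, because tree synapses are not displaced. By Lemma 4 and (7), the input belonging to $q$ receives the label

$$F_v(q-x_e-c_e).$$

Let $Y_e$ be the vector of the $m_e$ labels belonging to $e$. Let $Y$ be the vector of all $m=\sum_em_e$ labels, and let $\mathbf q$ be the collection of all the numbers $q$.

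List the free synapses in reverse topological order of the neurons they enter. Let $Z_e$ consist of $\mathbf q$, the vector $c$, and the integers $x_{e'}$ for all $e'$ listed before $e$. Then $Z_e$ determines the function $F_v$ and all earlier vectors $Y_{e'}$, and it is independent of $x_e$. The chain rule for Shannon entropy gives

$$H(Y\mid\mathbf q)\ge\sum_eH(Y_e\mid Z_e)\ge-\sum_e\log\gamma_e.\tag{11}$$

Here $\gamma_e$ is the probability that $Y_e$ is unchanged when $x_e$ is replaced by an independent copy $x_e'$. The second inequality uses Jensen's inequality and the fact that entropy is at least the negative logarithm of the collision probability.

We estimate $\gamma_e$. The difference $\delta=x_e-x'_e$ is independent of $F_v$ and takes each value with probability at most $1/X_v\le2W^3/\pi(v)$. By Lemma 6 and (6), it is bad with probability

$$O\big(W^{23}\pi(v)^{-0.41}\big)=O\big(W^{23}2^{-m_e}\big).$$

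Now fix all displacements and $x_e'$, and suppose that $\delta$ is not bad. The point $y=q-\xi_e$ is uniform on an interval of length $S_v$ that covers $[0,S_v)$ except for a part of length at most $X_v\le\eta S_v$. The two labels $F_v(y)$ and $F_v(y+\delta)$ therefore agree with probability at most $1/2+2\eta<2^{-0.9999}$. The numbers $q$ are independent, so

$$\gamma_e=O\big(W^{23}\,2^{-0.9999\,m_e}\big).$$

By (11), there is a choice of $\mathbf q$ for which the network realizes at least $2^{0.9999m-O(W\log W)}$ labelings of the $m$ inputs. Only the delays vary among these labelings.

Let $d$ be the VC dimension of this family of labelings. By Sauer's lemma (see [1]), with $t=2^{-0.1}$, their number is at most

$$\sum_{j\le d}\binom mj\le t^{-d}(1+t)^m\le2^{0.1d+0.9509m}.$$

Hence $d\ge0.49m-O(W\log W)$. The neurons outside $U$ contribute at most $3W\log W$ to $\Psi(\mathcal H)$, so $m\ge0.41\Psi(\mathcal H)-O(W\log W)$. Since $0.49\cdot0.41>1/5$, the theorem follows. □

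To match Theorem 1, we need a clocked subnetwork that retains a constant fraction of the path index. Each of the following conditions provides one.

**Corollary 7.** *Let $\mathcal N$ be a network with $W$ parameters and depth $D$ whose neurons admit vetoes, and let $t_1\ge2D+2$. Then*

$$\mathrm{VCdim}(\mathcal N)\ge c\,\Phi(\mathcal N)-O(W\log W)$$

*in each of the following cases.*

*(a) Some input node is connected to every neuron, and every neuron has fan-in at least three, counting this connection. Here $c=1/15$.*

*(b) The network is layered, its synapses are all the connections between consecutive layers, and every layer before the output has at least three nodes. Here $c=1/45$.*

*(c) Every neuron has fan-in at least $32(D+1)\ln(16(D+1))$. Here $c=1/10$.*

*Proof.* (a) Use the distinguished input node as the clock, and let $\mathcal H$ be the rest of the network. Then $\Psi(\mathcal H)=\sum_v(n_v-2)\log\pi(v)\ge\Phi/3$.

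(b) Let the clock consist of one node from each layer before the output, and let $\mathcal H$ be the rest. If these layers have sizes $N_0,\dots,N_{D-1}$, then

$$\Psi(\mathcal H)=\sum_{1\le i<j<D}(N_{i-1}-2)(N_i-1)\log(N_j-1)\ge\frac19\sum_{1\le i<j<D}N_{i-1}N_i\log N_j=\frac\Phi9.$$

(c) Mark every node independently with probability $\alpha=1/(16(D+1))$. The fan-in is at least $K=2\alpha^{-1}\ln(1/\alpha)$. Let $R$ consist of the last nodes of all paths that start at an input node and contain only marked nodes. This set is a clock. Call a node *usable* if it is unmarked and either is an input node or has a predecessor in $R$. Let $\mathcal H$ be the union of all paths of usable nodes from input nodes to $o$. It is clocked if it is nonempty. Otherwise we put $\Psi(\mathcal H)=0$.

Given a neuron, inspect its predecessors in reverse topological order until a marked one is found. Move to that node and repeat, until an input node is reached. No node is inspected twice. There are at most $D$ rounds, and each fails with probability at most $(1-\alpha)^K\le\alpha^2$. So a node is unusable with probability at most $\alpha+D\alpha^2\le2\alpha$. Consequently, any fixed path consists of usable nodes with probability at least $7/8$.

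For a synapse $(u,v)$, fix a path from an input node to $u$. By Markov's inequality, with probability at least $3/4$, at least half of the paths from $v$ to $o$ consist of usable nodes. So with probability at least $5/8$, the synapse belongs to $\mathcal H$ and $v$ has at least $\pi(v)/2$ paths to $o$ in $\mathcal H$. Therefore

$$\mathbb E\,\Psi(\mathcal H)\ge\tfrac58(\Phi-W)-\sum_v\log\pi(v)\ge\tfrac58(\Phi-W)-\Phi/K\ge\Phi/2-W.$$

If $\Phi\le2W$, there is nothing to prove. Otherwise some nonempty $\mathcal H$ has $\Psi(\mathcal H)\ge\Phi/2-W$.

In each case the claim now follows from Theorem 3. □

Together with Theorem 1, this proves (1) and gives the following statement.

**Corollary 8.** *Consider any sequence of networks that satisfy the hypotheses of Corollary 7, with $k$ and $p$ bounded by a polynomial in $W$. Their pseudo-dimension is $O(W\log W)$ if and only if $\Phi=O(W\log W)$. If $\Phi/(W\log W)\to\infty$, their VC dimension and their pseudo-dimension are both $\Theta(\Phi)$.*

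The last result shows that size and depth cannot take the place of $\Phi$.

**Corollary 9.** *Let $2\le s=o(n)$. Take linear neurons $1,\dots,n$, input nodes $1-s,\dots,0$, and one further reference input. Let neuron $i$ receive synapses from $i-1$, from $i-s$, and from the reference input, and let $t_1\ge2n+2$. This network has $W=7n$ parameters and depth $n$. Its VC dimension and its pseudo-dimension are*

$$\Theta\!\left(W^2\,\frac{\log s}{s}\right).$$

*Proof.* The paths from neuron $n-j$ to the output $n$ correspond to the ways of writing $j$ as an ordered sum of terms $1$ and $s$. A stretch of length $2s$ can be crossed in more than $s$ ways. On the other hand, a path is determined by the positions of its at most $j/s$ long steps. Hence

$$s^{\lfloor j/(2s)\rfloor}\le\pi(n-j)\le\sum_{t\le j/s}\binom jt\le(3s)^{j/s}.$$

It follows that $\Phi=\Theta(n^2(\log s)/s)$. Since $s=o(n)$, this grows faster than $n\log n$, and Corollary 8 applies. □

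## 6 Discussion

For fixed accuracy and confidence, the number of examples required for distribution-free classification is proportional to the VC dimension [1]. For the networks of Corollary 8, our results therefore assign a cost to each synapse. Up to a constant factor and an average error of $O(\log W)$, this cost is the logarithm of the number of routes by which the synapse can influence the output.

Depth matters only through these routes. The networks of Corollary 9 all have the same size, the same depth, and the same number of parameters on every level. Yet their dimensions range from $W^2$ down to almost $W\log W$. No bound in terms of depth, or of an average depth as in [4], can distinguish them. In particular, the quadratic bound of [14] describes the worst wiring, and a network of linear depth can lie far below it.

The position of a synapse matters as well. Consider two fully connected networks of linear neurons, with layer sizes

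$$(3,n,n,3,\dots,3,1)\qquad\text{and}\qquad(3,\dots,3,n,n,3,1),$$

where each has $n$ layers of size three. They have the same depth and the same number $W=\Theta(n^2)$ of parameters. The first has $\Phi=\Theta(n^3)$ and hence, for $t_1\ge2D+2$, pseudo-dimension $\Theta(W^{3/2})$. The second has $\Phi=O(n^2)$ and pseudo-dimension $O(W\log W)$.

The results have three limitations. First, they do not resolve differences below the order $W\log W$, and the constant in the additive term of the lower bound is large. Second, the construction uses very fine differences in timing. High precision is unavoidable, since parameters with $b$ bits give VC dimension at most $bW$. Third, the lower bound needs a condition on the wiring. For linear neurons with positive thresholds some such condition is necessary: a network with a single input node can then only shift the input spike by a constant or stay silent, however many paths it has.

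## 7 Conclusion

We have bounded the pseudo-dimension of every feedforward network of spiking neurons with rectangular pulses and rational interactions in terms of its path index. For neurons that admit vetoes and a sufficient observation time, the bound is attained by every network in the three classes of Corollary 7, up to a constant factor and the additive term $O(W\log(Wkp))$. Within these classes, and for polynomially bounded $k$ and $p$, this identifies exactly the architectures whose pseudo-dimension is $O(W\log W)$.

Two questions remain open. We do not know whether a constant lower bound on the fan-in suffices without a reference input, in place of the bound of order $D\log(2D)$. We also do not know which property of the wiring determines the dimension in the range below $W\log W$.

## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, Cambridge, 1999.

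[2] P. Baldi and R. Vershynin. The capacity of feedforward neural networks. *Neural Networks*, 116:288–311, 2019.

[3] T. Ball and J. R. Larus. Efficient path profiling. In *Proceedings of the 29th Annual IEEE/ACM International Symposium on Microarchitecture*, pages 46–57, 1996.

[4] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17, 2019.

[5] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173, 1998.

[6] S. M. Bohte, J. N. Kok, and H. La Poutré. Error-backpropagation in temporally encoded networks of spiking neurons. *Neurocomputing*, 48:17–37, 2002.

[7] I. M. Comsa, K. Potempa, L. Versari, T. Fischbacher, A. Gesmundo, and J. Alakuijala. Temporal coding in spiking neural networks with alpha synaptic function. In *Proceedings of ICASSP 2020*. IEEE, 2020.

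[8] D. Dold, D. Elbrächter, and P. Petersen. Upper bounds on the number of causal pieces in spiking neural networks. arXiv:2610.22484, 2026.

[9] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.

[10] D. Kane and T. Tao. A bound on partitioning clusters. *Electronic Journal of Combinatorics*, 24(2), 2017. arXiv:1702.00912.

[11] C. Koch, T. Poggio, and V. Torre. Nonlinear interactions in a dendritic tree: Localization, timing, and role in information processing. *Proceedings of the National Academy of Sciences USA*, 80:2799–2802, 1983.

[12] W. Maass and M. Schmitt. On the complexity of learning for spiking neurons with temporal coding. *Information and Computation*, 153:26–46, 1999.

[13] A. M. Neuman, D. Dold, and P. C. Petersen. Stable learning using spiking neural networks equipped with affine encoders and decoders. arXiv:2404.04549, 2024.

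[14] M. Schmitt. On the sample complexity of learning for networks of spiking neurons with nonlinear synaptic interactions. *IEEE Transactions on Neural Networks*, 15:995–1001, 2004.

[15] M. Singh, G. Montúfar, and G. Kutyniok. Polyhedral geometry of time-to-first-spike neural networks. arXiv:2609.11227, 2026.
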